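# Dissipation limits information encoding away from the edge of stability in linear neural populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear circuit of one excitatory and one inhibitory population is known to encode slow inputs best at the edge of stability. We ask how much better any linear network with uniform leak and noise can do. In the slow-input limit, we find the exact maximum of the information at a given network size, spectral distance from instability, and entropy production rate $\sigma$. Large networks attain it without inhibition, provided that this distance does not exceed the leak rate. We then consider a prolonged stimulus read out at a finite time $T$. As $\sigma T\to\infty$, the least possible fraction of Fisher information lost relative to an ideal observer scales as $(\sigma T)^{-1/3}$, with a prefactor between $0.478$ and $0.502$, even under Dale's law. For purely excitatory networks with a fixed leak, it scales as $(\log\sigma T)^{-1/2}$. Inhibition thus reduces the cost of finite-time accuracy from exponential to polynomial.

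---

Neural populations must represent stimuli despite their own noise, and their connectivity determines how well they can do so. Barzon, Busiello, and Nicoletti [1] quantified this dependence in a circuit of two populations. They showed that the information on a slowly switching input reaches the input entropy as inhibition is lowered to the edge of stability, whereas the early response to a prolonged stimulus favors stronger inhibition. Their connectivity has two parameters. This leaves open which of their conclusions hold for every architecture.

Slow eigenmodes are not the only way to integrate a signal. Non-normal networks can store and amplify it in feedforward chains [2–4], and a finite observation time can move the optimum away from criticality [5]. Non-normal couplings, however, break detailed balance. The cost of irreversibility has been studied for sensory adaptation [6], receptors [7], and small computing systems [8], while the optimal time averaging of linear networks has been found in the absence of internal noise [9]. Two works are closest to ours. Dechant and Lutz [10] showed that a two-variable sensor can reach an arbitrarily large signal-to-noise ratio at fixed dissipation, in a limit where one eigenvalue tends to zero. Nagayama, Kolchinsky, and Ito [11] isolated the non-normal part of the entropy production of linear systems and related it to the acceleration of relaxation.

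Here we optimize the two information measures of Ref. [1] over all linear networks with a given dissipation. At long times, we obtain the exact price of staying away from the edge of stability, together with the optimal network. At finite times, we determine the optimal scaling both with and without inhibition. Complete proofs are in the Supplemental Material (SM) below.

We consider $N$ populations with activities $x\in\mathbb R^N$. In units of the neural timescale,

$$
\dot x=-rx+Ax+h(t)\,b+\sqrt{2D}\,\xi , \tag{1}
$$

where $r>0$ is the leak, $\xi$ is a vector of independent white noises, and the unit vector $b$ distributes the input $h$. A network obeys *Dale's law* if each column of $A$ is nonnegative or nonpositive. It is *purely excitatory* if every entry of $A$ is nonnegative. The linear model of Ref. [1] has $N=2$, $b=(1,0)$, and both rows of $A$ equal to $(w,-kw)$.

We assume stability throughout: the eigenvalues $\lambda_j$ of $K=r\mathbb 1-A$ satisfy $\gamma:=\min_j\operatorname{Re}\lambda_j>0$. The gap $\gamma$ is the distance from the edge of stability. At constant input, the stationary covariance solves $K\Sigma+\Sigma K^T=2D\mathbb 1$, and the entropy production rate [12] is

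$$
\sigma=D^{-1}\operatorname{tr}\left[(K-D\Sigma^{-1})\,\Sigma\,(K-D\Sigma^{-1})^T\right]. \tag{2}
$$

If a constant input is switched on in the stationary network at time zero, then $x(t)$ is Gaussian with mean $h\,m(t)$ and covariance $\Sigma$. Its Fisher information on $h$ is

$$
J(t)=m(t)^T\Sigma^{-1}m(t),\qquad m(t)=\int_0^te^{-Kt'}b\,dt' . \tag{3}
$$

Observing $x(t)$ is equivalent to observing $h$ in Gaussian noise of variance $1/J(t)$. Maximizing $J$ therefore maximizes the mutual information for every input distribution. For a Gaussian stimulus of variance $v_h$, the mutual information is $\frac12\log[1+v_hJ(t)]$. For a switching input in the slow limit, it is determined by $J(\infty)$. The parameter $\eta$ of Ref. [1] equals $\Delta h^2J(\infty)/2$, where $\Delta h$ is the spacing of the input levels.

We begin with long times. A single population relaxing at rate $\gamma$ has $J(\infty)=1/(D\gamma)$, so we measure the benefit of connectivity by the gain $a=D\gamma J(\infty)$. Our first result is that *every stable network with $N\ge2$ has $a<N$, and any gain $a>1$ requires*

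$$
\frac{\sigma}{\gamma}\;\ge\;\frac{N\,(a-1)^2}{a\,(N-a)} . \tag{4}
$$

*For each $N\ge2$, $\gamma>0$, and $1<a<N$, exactly one pair $(K,b)$ attains equality, up to an orthogonal change of coordinates.*

The optimum is explicit. Set $\delta=(a-1)/(N-1)$ and $u_j=1+(j-1)\delta$ for $0\le j\le N$. Then $b_j\propto(u_{j-1}u_j)^{-1/2}$ and $A=(r-\gamma)\mathbb 1+\gamma W$, where $W$ is strictly lower triangular with

$$
W_{ij}=\delta\,\frac{1+(2u_{i-1}+1)(2u_j-1)(1-2\delta)^{i-j-1}}{2\sqrt{u_{i-1}u_iu_{j-1}u_j}},\qquad i>j. \tag{5}
$$

All eigenvalues of $K$ equal $\gamma$. If $\gamma\le r$ and $a\le(N+1)/2$, every weight is nonnegative, so the optimal network is purely excitatory.

Letting $N$ grow in Eq. (4) gives the sharp size-independent bound

$$
J(\infty)\le\frac{\left(\sqrt\sigma+\sqrt{\sigma+4\gamma}\right)^2}{4D\gamma^2}. \tag{6}
$$

Capturing the full entropy of a discrete input requires $J(\infty)\to\infty$. At fixed noise and with $\gamma$ bounded away from zero, this is possible, but only if both $N$ and $\sigma$ diverge.

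For comparison, the expression for $\eta$ in Ref. [1], with $r=1<w$, gives $a\to1/(1+k_c^2)<1$ as $k$ approaches its critical value $k_c=1-1/w$. At its optimum, that circuit encodes less than a single population with the same gap. Its information diverges because of the slow mode.

The spectral definition of $\gamma$ matters here. Every stable network also satisfies $DJ(\infty)\le|K^{-1}b|$, so some change of $A$ of operator norm at most $1/[DJ(\infty)]$ makes $K$ singular. Dissipation can move the eigenvalues away from the edge, but a highly informative network remains sensitive to synaptic perturbations.

We now turn to the prolonged stimulus. Ref. [1] measures speed by the initial curvature of the mutual information, $\chi=v_h\,b^T\Sigma^{-1}b$. In larger networks, $\chi$ no longer competes with long-time information. Indeed, add one disconnected, self-inhibiting population with a large decay rate $R$, and give it a fraction $p$ of $|b|^2$. Then $\sigma$ and $\gamma$ are unchanged, $J(\infty)$ keeps at least a fraction $1-p$ of its value, and $\chi\ge v_hpR/D$ is as large as desired.

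We therefore consider the information at a finite time $T$. An observer of the whole trajectory can subtract the recurrent drift and obtains Fisher information $T/(2D)$. The instantaneous activity loses the fraction

$$
\varepsilon=1-\frac{2DJ(T)}{T}. \tag{7}
$$

To make $\varepsilon$ small, the network must weight the last $T$ units of time uniformly and discard all earlier noise. If $\sigma=0$, then $K$ is symmetric, and diagonalizing it gives the familiar leaky-integrator limit $\varepsilon\ge1-\max_{y>0}2(1-e^{-y})^2/y\approx0.185$.

Fix $rT>0$ and a budget $s$. Let $\varepsilon_{\rm all}(s)$ be the infimum of $\varepsilon$ over all $N$, all unit vectors $b$, and all stable networks with $\sigma T\le s$. Define $\varepsilon_{\rm Dale}(s)$ and $\varepsilon_{\rm exc}(s)$ by restricting to Dale and to purely excitatory networks. Our second result is that

$$
0.478<\left(\frac{32}{3\pi^4}\right)^{1/3}\le\liminf_{s\to\infty}s^{1/3}\varepsilon_{\rm all}(s)\le\limsup_{s\to\infty}s^{1/3}\varepsilon_{\rm Dale}(s)<0.502 . \tag{8}
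$$

We do not determine the exact constant, but the two bounds differ by less than five percent. The upper bound comes from $O(s^{1/3})$ inhibition-stabilized excitatory–inhibitory pairs, coupled to one inhibitory hub that receives nearly all the input. The pairs oscillate at equally spaced frequencies and together act as a delay line.

Our third result is that inhibition is necessary for this scaling. *There are constants $c_1,c_2>0$, depending only on $rT$, such that for all sufficiently large $s$,*

$$
\frac{c_1}{\sqrt{\log s}}\le\varepsilon_{\rm exc}(s)\le\frac{c_2}{\sqrt{\log s}} . \tag{9}
$$

The lower bound allows any number of populations, arbitrarily strong excitatory weights compatible with stability, and inputs and readouts of either sign. A small loss $\varepsilon$ thus costs $\sigma T=\Theta(\varepsilon^{-3})$ with inhibition and $\sigma T=\exp\Theta(\varepsilon^{-2})$ without it.

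These results separate the two roles of inhibition in Ref. [1]. Its long-time role is specific to that architecture, since excitatory networks approach the bound (6) whenever $\gamma\le r$. Its finite-time role extends to all linear architectures with a given leak, where it becomes an exponential advantage.

Our analysis assumes linear dynamics and a decoder with access to every population. The quantity $\sigma$ is the irreversibility of the population model, and we do not identify it with metabolic consumption. Eq. (9) also keeps the leak fixed as the budget grows. It would be useful to know how the bounds change with saturating activations, with a leak that can be tuned, and with inputs that switch at a finite rate.

---

# Supplemental Material

## S1. Dissipation and information loss

Rescaling $x$ and $h$ sets $D=1$. In Secs. S3–S5 we also rescale time so that $T=1$, and $r$ and $\sigma$ then stand for $rT$ and $\sigma T$. We write $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix, and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

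The Lyapunov equation gives $\Sigma=2\int_0^\infty e^{-Kt}e^{-K^Tt}dt$. Multiplying that equation by $\Sigma^{-1}$ and taking the trace gives $\operatorname{tr}\Sigma^{-1}=\operatorname{tr}K$. With $V=K-\Sigma^{-1}$, Eq. (2) becomes

$$
\sigma=\operatorname{tr}(V\Sigma V^T)=\operatorname{tr}(K\Sigma K^T)-\operatorname{tr}K. \tag{S1}
$$

For a unit vector $b$, let $\rho(t)=e^{-Kt}b$ for $t\ge0$ and $\rho(t)=0$ otherwise. In terms of the Frobenius norm,

$$
\sigma=2\int_0^\infty\|Ve^{-Kt}\|_F^2\,dt\ge2\|V\rho\|^2. \tag{S2}
$$

A readout vector $c$ has the kernel $\kappa(t)=e^{-K^Tt}c$ on $t\ge0$. Let $\Theta$ be the indicator of $[0,1]$. Since $\|\kappa\|^2=c^T\Sigma c/2$ and $\int_0^1b\cdot\kappa\,dt=c\cdot m(1)$, minimizing a quadratic gives

$$
\mathcal E(K,b):=|b|^2-2J(1)=\min_c\|\kappa-b\,\Theta\|^2 . \tag{S3}
$$

This holds for any $b\neq0$, and the loss of the normalized input is $\varepsilon=\mathcal E/|b|^2$. The optimal $\kappa$ is an orthogonal projection of $b\Theta$, so $\|\kappa\|\le|b|$.

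## S2. The long-time bound

*Proof of Eq. (4).* Rescale time so that $\gamma=1$. Define $\Phi=(K\Sigma K^T)^{-1}$, so that $a=b^T\Phi b$. The Lyapunov equation is equivalent to

$$
K^{-1}\Phi^{-1}+\Phi^{-1}K^{-T}=2\mathbb 1. \tag{S4}
$$

Hence $G=\Phi^{1/2}K^{-1}\Phi^{-1/2}$ has eigenvalues $1/\lambda_j$ and satisfies $G+G^T=2\Phi$. In a unitary basis that makes $G$ triangular,

$$
0<\Phi_{jj}=\operatorname{Re}\frac1{\lambda_j}\le\frac1{\operatorname{Re}\lambda_j}\le1 .
$$

The resulting constraint on $\operatorname{tr}\Phi$ is analogous to the Fisher-memory sum rule of Ref. [2]. By Eq. (S1),

$$
\sigma\ge\operatorname{tr}\Phi^{-1}-\sum_j\frac1{\Phi_{jj}}=:F(\Phi).
$$

Now increase the diagonal entries of $\Phi$ to $1$, one at a time, and call the final matrix $\Phi'$. No eigenvalue decreases in this process. Also, $F$ does not increase, because

$$
\frac{\partial F}{\partial\Phi_{jj}}=-(\Phi^{-2})_{jj}+(\Phi_{jj})^{-2}\le0 \tag{S5}
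$$

by Jensen's inequality. Equality in Eq. (S5) requires the $j$th basis vector to be an eigenvector.

The matrix $\Phi'$ is positive definite with trace $N$, so its largest eigenvalue $a'$ satisfies $a\le a'<N$. The arithmetic–harmonic mean inequality for the other eigenvalues gives

$$
\sigma\ge F(\Phi')\ge\frac1{a'}+\frac{(N-1)^2}{N-a'}-N=\frac{N(a'-1)^2}{a'(N-a')}.
$$

The right side is strictly increasing on $[1,N)$, which proves Eq. (4).

*Attainment.* Let $\mathbf e=(1,\dots,1)^T$, and let $L$ be the strictly lower triangular matrix of ones. Put

$$
\Phi_0=(1-\delta)\mathbb 1+\delta\,\mathbf e\mathbf e^T,\qquad G_0=\mathbb 1+2\delta L .
$$

Then $G_0+G_0^T=2\Phi_0$. The eigenvalues of $\Phi_0$ are $a$, with eigenvector $\mathbf e$, and $1-\delta=(N-a)/(N-1)$, with multiplicity $N-1$.

Write the Cholesky factorization $\Phi_0=CC^T$ and set $K=C^{-1}G_0^{-1}C$. This matrix is lower triangular with unit diagonal. The matrix $\Phi=C^TC$ solves Eq. (S4), whose solution is unique. It has the spectrum of $\Phi_0$ and top eigenvector $C^T\mathbf e$. Thus $b\propto C^T\mathbf e$ has gain $a$, and Eq. (S1) gives equality in Eq. (4).

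Explicitly, $C=C_0\operatorname{diag}(c_j)$ with $c_j^2=u_0u_j/u_{j-1}$, where $C_0$ is lower triangular with unit diagonal. With $q=1-2\delta$ and $0^0=1$, we have for $i>j$

$$
(C_0)_{ij}=\frac\delta{u_j},\qquad(C_0^{-1})_{ij}=-\frac\delta{u_{i-1}},\qquad(\mathbb 1-G_0^{-1})_{ij}=2\delta q^{\,i-j-1}.
$$

Column $j$ of $(\mathbb 1-G_0^{-1})C_0$ has entries $y_i=\delta/u_j+\delta(2-1/u_j)q^{\,i-j-1}$ for $i>j$, and zeros elsewhere. Therefore $W=\mathbb 1-K$ has entries

$$
W_{ij}=\frac{c_j}{c_i}\Big(y_i-\frac{\delta}{u_{i-1}}\sum_{j<l<i}y_l\Big).
$$

Summing the geometric series gives Eq. (5). Finally, $(C^T\mathbf e)_j=c_ja/u_j\propto(u_{j-1}u_j)^{-1/2}$.

*Uniqueness.* Equality in Eq. (4) forces $\Phi'$ to have spectrum $(a,1-\delta,\dots,1-\delta)$, which does not contain $1$. If any diagonal entry had been increased, equality in Eq. (S5) for the last such entry would make $1$ an eigenvalue of $\Phi'$. So $\Phi=\Phi'$, all $\lambda_j$ equal $1$, and $b$ is a top eigenvector of $\Phi$.

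Since the spectrum is real, $G$ is lower triangular in some real orthonormal basis. In that basis, $\Phi=(1-\delta)\mathbb 1+N\delta\,bb^T$ has unit diagonal, so $|b_j|=N^{-1/2}$. After changing the signs of basis vectors, $b=\mathbf e/\sqrt N$ and $\Phi=\Phi_0$. A lower triangular matrix is determined by its symmetric part, so $G=G_0$. This determines $K$.

*Sensitivity to perturbations.* By Eq. (S4), $v\cdot K^{-1}\Phi^{-1}v=|v|^2$ for every real $v$. Taking $v=\Phi b$ gives $|K^{-1}b|\ge|\Phi b|\ge J(\infty)$. The smallest singular value of $K$ is therefore at most $1/J(\infty)$.

## S3. Lower bound at finite time

We show that a sharp drop of the kernel at $t=1$ requires a large high-frequency response, and that such a response dissipates. The second step is in the spirit of the Harada–Sasa relation [13].

We have $(i\omega+K)\hat\rho=b$. With $y=\Sigma^{-1}\hat\rho$, the Lyapunov equation gives

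$$
\operatorname{Re}(y^*b)=\operatorname{Re}(y^*K\Sigma y)=|y|^2 .
$$

Hence $|b-y|^2=1-|y|^2\le1$. Equivalently,

$$
|i\omega\hat\rho(\omega)+V\hat\rho(\omega)|\le1 . \tag{S6}
$$

Fix a nonzero, real, even, smooth, compactly supported function $\psi$ with $\hat\psi(0)=0$ and $|\hat\psi|\le1$. Define

$$
P=\frac1{2\pi}\int\hat\psi^2\,d\omega,\qquad Q=\frac1{2\pi}\int\omega^2\hat\psi^4\,d\omega .
$$

Given the budget $s$, set $\nu=(s/Q)^{1/3}$, $\psi_\nu(t)=\nu\psi(\nu t)$, and $\phi=\psi_\nu*\psi_\nu$. Then $\psi_\nu$ is supported in $[-\beta,\beta]$ with $\beta=O(1/\nu)$, and

$$
\phi(0)=\|\psi_\nu\|^2=P\nu,\qquad\|\phi'\|^2=Q\nu^3=s .
$$

For any network with $\sigma\le s$, Plancherel's theorem and Eqs. (S2) and (S6) give

$$
\|\psi_\nu'*\rho\|\le\sqrt{s/2}+\sqrt{P\nu}. \tag{S7}
$$

Let $\kappa$ be the optimal kernel and $\Delta=\kappa-b\Theta$. Let $\varepsilon_1$ and $\varepsilon_2$ be the integrals of $|\Delta|^2$ over $[0,1-2\beta]$ and $[1-2\beta,1+2\beta]$, so that $\varepsilon_1+\varepsilon_2\le\varepsilon$. We estimate $X=(\phi'*(b\cdot\kappa))(1)$ in two ways.

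First, $(\phi'*\Theta)(1)=-\phi(0)$, so

$$
|X|\ge P\nu-\sqrt{s\,\varepsilon_2}.
$$

Second, $b\cdot\kappa(t+z)=\rho(z)\cdot\kappa(t)$ for all $t,z\ge0$. Thus, for every $t\in[\beta,1-3\beta]$,

$$
X=(\psi_\nu'*\rho)(1-t)\cdot(\psi_\nu*\kappa)(t).
$$

Because $\psi_\nu$ has zero integral, we may replace $\kappa$ here by the restriction of $\Delta$ to $[0,1-2\beta]$. We average over $t$ and use Cauchy–Schwarz, $|\hat\psi|\le1$, and Eq. (S7):

$$
|X|\le\frac{\sqrt{s/2}+\sqrt{P\nu}}{1-4\beta}\,\sqrt{\varepsilon_1}.
$$

Combining the two estimates gives

$$
P\nu\le\sqrt{s\varepsilon_2}+(1+o(1))\sqrt{s\varepsilon_1/2}\le(1+o(1))\sqrt{3s\varepsilon/2},
$$

where the $o(1)$ does not depend on the network. Therefore $\liminf s^{1/3}\varepsilon_{\rm all}(s)\ge\frac23P^2Q^{-2/3}$.

The function $\min(1,1/|\omega|)$ has $P=2/\pi$ and $Q=4/(3\pi)$. Admissible test functions approach these values. To see this, first approximate it from below by a smooth, even, nonnegative function compactly supported away from $\omega=0$. Then cut off the inverse Fourier transform smoothly at a large radius, subtract a small even bump to restore zero integral, and rescale to restore $|\hat\psi|\le1$. These corrections tend to zero in the Schwartz topology. Substituting the limiting values gives $(32/3\pi^4)^{1/3}$, the lower bound in Eq. (8).

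## S4. A nearly optimal network obeying Dale's law

We start from the classical expansion of a transmission line into resonators [14]. Linear neural networks that implement delays were studied in Ref. [15]. Our task is to choose the damping so that both loss and dissipation are small, and then to impose a uniform leak and Dale's law.

*Auxiliary network.* Fix $M>1$, $\ell\in(1,2)$, and $x_0=4/5$, and let $\nu\to\infty$. Unless stated otherwise, implicit constants may depend on $M$, $\ell$, and $r$. Define $\varphi(x)=x^2/2$ on $[0,x_0]$ and $\varphi(x)=M^4$ on $(x_0,M]$. Let $\omega_k=(2k-1)\pi/\ell$, and let $n$ be the largest index with $\omega_n\le M\nu$. For $k\le n$, put

$$
d_k=\varphi(\omega_k/\nu)+\nu^{-3/2},\qquad\Lambda=M\nu,\qquad\alpha=\sqrt{2/\ell},\qquad g=\alpha\sqrt{2\Lambda}.
$$

Consider a real variable $H$ and complex variables $Z_k$, driven by an input $u=(u_0,u_1,\dots,u_n)$:

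$$
\begin{aligned}
\dot H&=-\Lambda H+g\sum_{k\le n}\operatorname{Re}Z_k+\sqrt{2\Lambda}\,u_0,\\
\dot Z_k&=(-d_k+i\omega_k)Z_k-gH+\sqrt{2d_k}\,u_k .
\end{aligned}\tag{S8}
$$

In real coordinates, this is $\dot Y=(\Omega-S)Y+\sqrt{2S}\,u$, with $S$ positive diagonal and $\Omega$ antisymmetric.

The matrix $K_0=S^{-1/2}(S-\Omega)S^{1/2}$ is stable and has covariance $\Sigma_0=S^{-1}$. For a constant input $u=b_0$ and $Y(0)=0$, we have $Y=\sqrt{2S}\,m$, and hence $|Y(1)|^2=2J(1)$.

Define the output $z=u-\sqrt{2S}\,Y$. Every solution satisfies $\frac{d}{dt}|Y|^2=|u|^2-|z|^2$. With function norms taken on $[0,1]$,

$$
|Y(1)|^2+\|z\|^2=|Y(0)|^2+\|u\|^2. \tag{S9}
$$

In particular, $\mathcal E(K_0,b_0)=\|z\|^2$ for the solution with $u=b_0$ and $Y(0)=0$.

*Information loss.* Let $\zeta_k=\alpha/(d_k+i\omega_k)$. Choose $b_0$ with hub component $1$ and pair components $\sqrt{2d_k}\,\zeta_k$. The trial trajectory

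$$
H=(2\Lambda)^{-1/2},\qquad Z_k(t)=\zeta_k\left(1-e^{(-d_k+i\omega_k)t}\right)
$$

solves Eq. (S8) with input $b_0$, except that its hub input is $1+R(t)$, where

$$
R(t)=-\tfrac12-\alpha\sum_{k\le n}\operatorname{Re}Z_k(t).
$$

Its output has hub component $R$ and pair components $\sqrt{2d_k}\,\zeta_ke^{(-d_k+i\omega_k)t}$. Applying Eq. (S9) to the difference between the trial and true trajectories gives

$$
\sqrt{\mathcal E(K_0,b_0)}\le\Big[\sum_{k\le n}|\zeta_k|^2(1-e^{-2d_k})+\|R\|^2\Big]^{1/2}+\Big[\|R\|^2+\frac1{2\Lambda}\Big]^{1/2}. \tag{S10}
$$

To bound $R$, we use the square-wave series $\alpha^2\sum_{k\ge1}\sin(\omega_kt)/\omega_k=1/2$ on $(0,\ell)$. Replacing $1/(d_k+i\omega_k)$ by $1/(i\omega_k)$ costs at most $d_k/\omega_k^2$, so

$$
R(t)=-\alpha^2\sum_{k>n}\frac{\sin\omega_kt}{\omega_k}-\alpha^2\sum_{k\le n}\frac{1-e^{-d_kt}}{\omega_k}\sin\omega_kt+O\Big(\sum_{k\le n}\frac{d_k}{\omega_k^2}\Big).
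$$

By orthogonality on $(0,\ell)$, the first term has squared norm at most $(1+o(1))/(\pi M\nu)$. The last term is $O(1/\nu)$.

In the middle term, the coefficient is the product of $(1-e^{-d_kt})/d_k$ and $d_k/\omega_k$. The first factor is monotone in $k$ and at most $t$. The second has supremum and total variation $O(1/\nu)$. Partial sums of $\sin\omega_kt$ are bounded by $1/\sin(\pi t/\ell)$. Summation by parts thus bounds this term by $O\big(t/[\nu\sin(\pi t/\ell)]\big)$, which is $O(1/\nu)$ on $(0,1]$ because $\ell>1$.

It follows that $\limsup\nu\|R\|^2\le1/(\pi M)$. Since $|\zeta_k|^2\le\alpha^2/\omega_k^2$, a Riemann sum gives

$$
\limsup_{\nu\to\infty}\nu\sum_{k\le n}|\zeta_k|^2(1-e^{-2d_k})\le\frac1\pi\int_0^M\frac{1-e^{-2\varphi(x)}}{x^2}\,dx\le\frac1\pi\Big[\frac{e^{-x_0^2}}{x_0}+\sqrt\pi\operatorname{erf}x_0\Big]=:B .
$$

Equation (S10) now yields, with an absolute implicit constant,

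$$
\limsup_{\nu\to\infty}\nu\,\mathcal E(K_0,b_0)\le B+O(M^{-1/2}). \tag{S11}
$$

*Uniform leak and Dale's law.* Let $\theta_k=(r+d_k)/\omega_k$. Let $U$ be block diagonal, equal to $1$ on the hub and to

$$
U_k=(1+\theta_k)\begin{pmatrix}1&\theta_k\\0&1\end{pmatrix}
$$

on pair $k$. Then $\|U^{-1}\|\le1$ and $\|U_k\|\le(1+\theta_k)^2$. Our network is Eq. (1), with its isotropic noise, for $K=UK_0U^{-1}$ and $b\propto U^{-T}b_0$.

Up to positive factors, its coordinates are $H$, $E_k=\operatorname{Re}Z_k+\theta_k\operatorname{Im}Z_k$, and $I_k=\operatorname{Im}Z_k$. Such factors change neither the signs of the couplings nor the diagonal entries. The undriven dynamics is

$$
\begin{aligned}
\dot H&=-\Lambda H+g\sum_k(E_k-\theta_kI_k),\\
\dot E_k&=rE_k-\omega_k(1+\theta_k^2)I_k-gH,\\
\dot I_k&=\omega_kE_k-(r+2d_k)I_k .
\end{aligned}
$$

The diagonal entries of $A=r\mathbb 1-K$ are therefore $r-\Lambda$, $2r$, and $-2d_k$. Once $\Lambda\ge r$, the columns of the $E_k$ are nonnegative and all other columns are nonpositive. This is Dale's law.

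If $\kappa_0$ is a kernel of $K_0$, then $U^{-T}\kappa_0$ is a kernel of $K$. Also, $|U^{-T}b_0|\ge1$, because its hub component is $1$. Equation (S3) and $\|U^{-1}\|\le1$ then give $\varepsilon\le\mathcal E(K_0,b_0)$.

*Dissipation.* From $\|U^{-1}\|\le1$ and the integral formula for the covariance, $\Sigma\le U\Sigma_0U^T$. The diagonal entries of $K_0\Sigma_0K_0^T$ are $S_{ii}+\sum_j\Omega_{ij}^2/S_{ii}$. Hence Eq. (S1) gives

$$
\sigma\le\Lambda+\frac{ng^2}\Lambda+\sum_{k\le n}(1+\theta_k)^4\Big[2d_k+\frac{2\omega_k^2+g^2}{d_k}\Big].
$$

Here $\theta_k=O(1/k)$, $g^2=O(\nu)$, and $1/(\nu^2d_k)\le\min(2/\omega_k^2,\nu^{-1/2})$. Dominated convergence gives $\sum_k1/d_k=o(\nu^2)$. The factors $(1+\theta_k)^4$ change $\sum_k2\omega_k^2/d_k$ by only $O(\nu^2\log\nu)$. Thus

$$
\limsup_{\nu\to\infty}\frac{\sigma}{\nu^3}\le\frac\ell\pi\int_0^M\frac{x^2}{\varphi(x)}\,dx<\frac\ell\pi\Big(2x_0+\frac1{3M}\Big). \tag{S12}
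$$

For a large budget $s$, choose $\nu$ so that $s/\nu^3$ equals the right side of Eq. (S12). Then $\sigma\le s$. Using Eq. (S11), and then letting $M\to\infty$ and $\ell\downarrow1$, we obtain

$$
\limsup_{s\to\infty}s^{1/3}\varepsilon_{\rm Dale}(s)\le B\,(2x_0/\pi)^{1/3}=0.5019\ldots
$$

This completes the proof of Eq. (8).

## S5. Purely excitatory networks

In this section, $C$ and all implicit constants depend only on $r$.

*Lower bound.* For any stable network, $\frac{d}{dt}|\rho|^2=-2\rho^T\Sigma^{-1}\rho-2\rho^TV\rho$, so $\frac{d}{dt}|\rho|\le|V\rho|$. Equation (S2) holds for every unit vector $b$, and therefore $\|e^{-Kt}\|\le1+\sqrt{\sigma t}$.

If $A$ is nonnegative, each entry of $e^{Az}$ is bounded in modulus by the corresponding entry of $e^{A|z|}$. Thus, for all complex $z$,

$$
\|e^{-Kz}\|\le e^{r(|z|-\operatorname{Re}z)}\big(1+\sqrt{\sigma|z|}\big). \tag{S13}
$$

Let $\kappa$ be the optimal kernel, extended to an entire function, and suppose $\sigma\le s$ with $s\ge1$. Since $\|\kappa\|\le1$, there is $t_0\in[0,1]$ with $|\kappa(t_0)|\le1$. Applying Eq. (S13) at $z=-t_0$ gives $|\kappa(0)|\le C\sqrt s$.

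Define

$$
f(y)=y\,e^{-y^2}\,b\cdot\kappa(y^2),\qquad f_0(y)=y\,e^{-y^2}\,\Theta(y^2).
$$

On the real line, the substitution $t=y^2$ gives

$$
\|f-f_0\|^2=\int_0^\infty\sqrt t\,e^{-2t}\,|b\cdot\kappa(t)-\Theta(t)|^2\,dt\le\varepsilon . \tag{S14}
$$

The function $f$ is entire. For $z=(y+iv)^2$ we have $|z|-\operatorname{Re}z=2v^2$, so Eq. (S13) gives

$$
|f(y+iv)|\le Cs\,e^{-y^2/2+(2+2r)v^2}.
$$

Shifting the contour of the Fourier integral to $v=-\omega/(4+4r)$ yields $|\hat f(\omega)|\le Cs\,e^{-\omega^2/(8+8r)}$. In contrast, $f_0$ has jumps at $\pm1$, and integration by parts gives $\hat f_0(\omega)=2i\cos\omega/(e\omega)+O(\omega^{-2})$.

Set $\nu^2=(16+16r)\log s$. On $|\omega|>\nu$, the $L^2$ norm of $\hat f$ is $O(1/s)$, while that of $\hat f_0$ is at least a constant times $\nu^{-1/2}$. By Plancherel's theorem and Eq. (S14), $\varepsilon\ge1/(C\nu)$ for large $s$. This is the lower bound in Eq. (9).

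*Upper bound.* We use an amplified feedforward chain, as in Refs. [2,3]. The Laguerre functions $l_j(t)=\sqrt{2r}\,e^{-rt}L_j(2rt)$ form an orthonormal basis of $L^2(0,\infty)$ and satisfy

$$
-(t\,l_j')'+r^2t\,l_j=r(2j+1)\,l_j .
$$

Let $\tilde\Theta$ equal $1$ on $[0,1]$, fall linearly to zero over the next interval of length $N^{-1/2}$, and vanish afterward. Then $\|\tilde\Theta-\Theta\|^2=O(N^{-1/2})$. Bessel's inequality for the quadratic form of the Laguerre operator gives

$$
\sum_jr(2j+1)\langle\tilde\Theta,l_j\rangle^2\le\int_0^\infty t\,\big(\tilde\Theta'^2+r^2\tilde\Theta^2\big)\,dt=O(N^{1/2}).
$$

Hence the projection $\Theta_N$ of $\Theta$ onto $l_0,\dots,l_{N-1}$ satisfies $\|\Theta_N-\Theta\|^2=O(N^{-1/2})$.

Write $\Theta_N=\sum_{j<N}p_j\pi_j$ with $\pi_j(t)=e^{-rt}(rt)^j/j!$. Since $l_n=\sqrt{2r}\sum_j\binom nj(-2)^j\pi_j$ and $|\langle\Theta,l_n\rangle|\le1$, we have $\sum_j|p_j|\le C3^N$. Also, $\|\pi_j\|^2\le\int\pi_j=1/r$.

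Take populations $0,\dots,N-1$, with the input on population $0$. Set $A_{10}=4^Nr$ and $A_{j+1,j}=r$ for $j\ge1$, and let all other weights vanish. Then $(e^{-Kt})_{ji}=\pi_{j-i}(t)$ for $j\ge i$, with an extra factor $4^N$ when $j>i=0$.

Choose the readout with components $p_0,\,4^{-N}p_1,\dots,4^{-N}p_{N-1}$. Component $0$ of its kernel is $\Theta_N$, and every other component has norm at most $C(3/4)^N$. Equation (S3) gives $\varepsilon=O(N^{-1/2})$. By Eq. (S1),

$$
\sigma\le2\|K\|^2\int_0^\infty\|e^{-Kt}\|_F^2\,dt\le CN^2\,4^{4N}.
$$

For large $s$, the choice $N=\lfloor(\log s)/6\rfloor$ meets the budget, since $4\log4<6$. This proves the upper bound in Eq. (9).
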